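# POSITIVE AND UNLABELED LEARNING FROM MISTIMED RECORDS: THE MINIMAX RATE FOR EVERY LAG DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In many applications of Positive and Unlabeled (PU) learning, the positive labels are entries in a log, written some time after the events they describe. Existing guarantees assume that this lag is unrelated to the features. We remove the assumption and determine the best achievable error. Suppose that the lags depend arbitrarily on the data and are stochastically dominated by a random variable $\Lambda$. For every law of $\Lambda$ and every class of VC dimension $d\ge2$, the minimax excess balanced risk with $K$ expected records is, up to universal constants,

$$\min\Big\{1,\ \inf_{L\ge1}\Big(\mathbb E[\min(\Lambda,L)]/\sqrt L+\sqrt{dL/K}\Big)\Big\}.$$

This gives an exact criterion for learnability. A finite square-root moment of the lag suffices, even if its mean is infinite. A tail of order $u^{-1/2}$ makes consistent learning impossible, even if every record is eventually written. The upper bound comes from a class-balanced objective with bounded influence. The lower bound comes from an exact coupling that uses a given budget of delays to hide the signal at all time scales at once.

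## 1 INTRODUCTION

Positive and Unlabeled (PU) learning builds a binary classifier from data in which only some of the positives are marked (Elkan & Noto, 2008). Often the marks are attached to times rather than to samples. A turbine fault is logged at the next inspection, a health event is annotated after it has passed (Adams & Marlin, 2017), and a purchase is reported without the click that caused it (Applebaum et al., 2026). The learner holds a stream of features and a list of record times, and does not know which sample produced which record.

The postPU method (Anonymous, n.d.) treats this uncertainty through subsets. In its wind turbine application, the samples in a window before a failure record form a subset of likely faults with its own posterior probability. The subsets are combined with class-balanced weights, which make the population minimizer insensitive to errors in the posteriors. The effect of the maximum recording discrepancy is then measured experimentally.

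However, that guarantee requires the features to be independent of subset membership given the class. This fails if, for example, conspicuous faults are logged sooner than subtle ones. Lags also need not have a useful maximum, since a few faults stay unreported for a very long time. Two questions follow. How late can records be before they stop determining a good classifier? And below that limit, how much accuracy does lateness cost?

We answer both questions for i.i.d. streams. Our contributions are as follows.

**The minimax rate for every lag distribution:** Theorem 3 proves the formula in the abstract, without logarithmic gaps. The constants do not depend on the lag distribution, the hypothesis class, the class prior or the label frequency.

**An exact threshold:** Consistent learning is possible if and only if $\inf_L\mathbb E[\min(\Lambda,L)]/\sqrt L=0$. For lags with tail $u^{-\alpha}$, the threshold is $\alpha=1/2$. For $1/2<\alpha<1$, the error is of order $(d/K)^{1/2-1/(4\alpha)}$.

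**A learner that attains the rate:** Posteriors attached to a fixed window can lose the entire signal under feature-dependent lags. We give an objective that attains the minimax rate and uses no posterior probabilities. A variant adapts to unknown power-law tails, with $d$ replaced by $d+O(\log\log K)$.

## 2 PRELIMINARIES: POSTERIOR-BASED PU LEARNING

Let $P_+$ and $P_-$ be the class-conditional distributions. Let $\mathcal G$ be a class of $\{0,1\}$-valued classifiers of VC dimension $d$, with $2\le d<\infty$, satisfying the usual measurability conditions. The balanced risk is

$$\mathcal R(g)=\tfrac12P_+(g=0)+\tfrac12P_-(g=1).$$

We do not assume that $\mathcal G$ contains an accurate classifier. We write $a\wedge b=\min(a,b)$, $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $|\cdot|_q$ for the $\ell_q$ norm of a vector. The letter $C$ denotes universal constants. Supplementary material A lists the notation.

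Posterior-based PU learning splits the data into subsets and minimizes

$$\sum_i\lambda_i^+\mathcal R_i^+(g)+\sum_i\lambda_i^-\mathcal R_i^-(g),\tag{1}$$

where $\mathcal R_i^+$ and $\mathcal R_i^-=1-\mathcal R_i^+$ are the risks on subset $i$ against the positive and the negative label. The postPU weights satisfy $\sum_i\lambda_i^+=\sum_i\lambda_i^-=1/2$. If each subset is a mixture of $P_+$ and $P_-$, then Eq. (1) is an affine function of $\mathcal R(g)$. This approach descends from unbiased PU risks (du Plessis et al., 2014; Kiryo et al., 2017) and from the immunity of the balanced risk to mutual contamination (Menon et al., 2015; Scott & Zhang, 2020).

Imprecise timestamps have been handled by probabilistic noise models (Adams & Marlin, 2017) and by smoothing and counting losses (Schroeter et al., 2021). The closest statistical theory is that of Applebaum et al. (2026). There each positive is hidden in a window of bounded length, at a position drawn from a known or estimated prior independently of the features, and the error decays as the inverse square root of the sample size, up to logarithms. Chen et al. (2026) study hidden feature–label pairings in a graph model, and Bekker et al. (2019) let the selection of positives depend on the features. To our knowledge, no earlier work gives rates or a learnability criterion for unbounded, feature-dependent lags.

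The exponent $1/2$ has a precedent in probability. A translation-invariant matching of two independent Poisson processes on the line has infinite square-root moment, and the tail $u^{-1/2}$ is attainable. The proof of the first fact in Holroyd et al. (2009) compares a truncated mean with $\sqrt L$. We show that the same comparison governs learning, at every sample size and for every lag distribution.

## 3 RECORD-BASED PU LEARNING FORMULATION

Let $(x_t,y_t,r_t)_{t\in\mathbb Z}$ be i.i.d. The label $y_t$ is positive with probability $\pi_+\in(0,1/2]$, and $x_t$ is drawn from the corresponding class-conditional distribution. Each positive generates a record, indicated by $r_t=1$, independently with probability $\kappa\in(0,1]$. Negatives have $r_t=0$. Put

$$p=\kappa\pi_+,\qquad K=pn.$$

A *recorder* assigns a time $\tau_t\in\mathbb Z\cup\{\infty\}$ to every $t$ with $r_t=1$. It may use the entire stream, the distribution and auxiliary randomness. The *lag* is $|\tau_t-t|$, and $\tau_t=\infty$ means that the record is lost. The learner observes only

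$$(x_v,z_v)_{v=1}^n,\qquad z_v=\#\{t:r_t=1,\ \tau_t=v\}.$$

Call $t$ *relevant* if $r_t=1$ and at least one of $t$ and $\tau_t$ lies in $[1,n]$. Let $\Lambda$ take values in $\{0,1,2,\dots\}\cup\{\infty\}$. A recorder is *$\Lambda$-admissible* if

$$\mathbb E\,\#\{\text{relevant }t:|\tau_t-t|>u\}\le2K\,P(\Lambda>u)\qquad\text{for all integers }u\ge0.\tag{2}$$

The main examples are stationary recorders with $P(|\tau_0|>u\mid r_0=1)\le P(\Lambda>u)$. For these, records with lag above $u$ originate at each time with intensity at most $pP(\Lambda>u)$. By stationarity they arrive with at most that intensity, which gives Eq. (2).

The quantity of interest is

$$\mathfrak M=\inf_{\hat g}\ \sup_{P_+,\,P_-,\ \Lambda\text{-admissible recorders}}\ \mathbb E\Big[\mathcal R(\hat g)-\inf_{g\in\mathcal G}\mathcal R(g)\Big].$$

The learner may be randomized, may output a classifier outside $\mathcal G$, and may know $\Lambda$, $\pi_+$ and $\kappa$.

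### 3.1 THE LIMITS OF WINDOW POSTERIORS

We first show that subsets defined by nearby records can be uninformative, even when lags are tiny.

**Theorem 1.** *For every integer $w\ge1$, there are distributions $P_\pm$ on two points and a stationary recorder with lags in $\{0,1\}$ such that $\inf_{g\in\mathcal G}\mathcal R(g)\le\frac12-\frac1{64w}$, while $x_t$ is independent of $(z_v)_{|v-t|<w}$ for every $t$.*

The proof is in supplementary material D.1. Suppose that samples are assigned to subsets according to the records within distance less than $w$. All subsets then have the same feature distribution, so Eq. (1) equals $1/2$ for every classifier, whatever posteriors are supplied.

### 3.2 LAG-TOLERANT WEIGHTING PRINCIPLE

Our target is the covariance

$$\Gamma(g)=\operatorname{Cov}(r_t,g(x_t))=p(1-\pi_+)\big(1-2\mathcal R(g)\big).\tag{3}$$

We estimate it by correlating block sums, as is done for label proportions (Busa-Fekete et al., 2023). The weights sum to zero, which is class balance. They vary slowly, so that a short lag changes little. The contribution of each record is bounded, so that a very long lag does no more harm than a lag of one block.

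Fix an integer $L\ge4$. Let $B=\lfloor n/L\rfloor$ and $I_b=\{(b-1)L+1,\dots,bL\}$. Define

$$h_t=\frac{\sin(2\pi t/L)}{\sqrt L},\qquad S_b(g)=\sum_{t\in I_b}h_tg(x_t),\qquad T(g)=\sum_{b=1}^B\Big(\sum_{t\in I_b}h_tz_t\Big)\sin S_b(g).\tag{4}$$

On each block, $\sum h_t=0$ and $\sum h_t^2=1/2$.

Applying the sine to $S_b$ bounds the influence of a record, but it also shrinks the signal. The shrinkage depends on $g$ only through $\mu(g)=\mathbb Eg(x_t)$, so it can be corrected without labels. For i.i.d. Bernoulli$(\mu)$ variables $e_1,\dots,e_L$, set

$$J(\mu)=\sum_{t=1}^Lh_t\,\mathbb E\Big[\sin\Big(h_t+\sum_{j\ne t}h_je_j\Big)-\sin\Big(\sum_{j\ne t}h_je_j\Big)\Big].$$

With $\hat\mu(g)=n^{-1}\sum_{t=1}^ng(x_t)$, the estimator is

$$\hat\Gamma_L(g)=\frac{T(g)}{B\,J(\hat\mu(g))}.\tag{5}$$

**Robustness to lags:** Let $A(L)=\sum_{\text{relevant }t}(|\tau_t-t|\wedge L)$. Summing Eq. (2) over $0\le u<L$ gives

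$$\mathbb EA(L)\le2K\,\mathbb E[\Lambda\wedge L].\tag{6}$$

**Theorem 2.** *Let $L\ge4$, $q\ge2$ and $(d+q)L\le K$. For every recorder,*

$$\sup_{g\in\mathcal G}|\hat\Gamma_L(g)-\Gamma(g)|\le\frac{51A(L)}{n\sqrt L}+\mathcal E_L,$$

*where $\mathcal E_L$ does not depend on the recorder and $\|\mathcal E_L\|_q\le Cp\sqrt{(d+q)L/K}$.*

The proof is in supplementary material B.1. The second term corresponds to an effective training set size of $K/L$.

### 3.3 ALGORITHM

The learner maximizes $\hat\Gamma_L$ over $\mathcal G$. A maximizer exists because $\hat\Gamma_L$ takes finitely many values. If $\Lambda$ is known, the block length is chosen to minimize the bound in Theorem 2. Otherwise we compare estimates across block lengths, following Lepski (1990).

## 4 IMPLEMENTATION

The procedure is given below. The universal constant $C_1$ is fixed in supplementary material D.3.

---

**Algorithm 1** Learning from mistimed records

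---

**Require:** Data $(x_t,z_t)_{t=1}^n$; class $\mathcal G$ of VC dimension $d$; $K$; optionally the law of $\Lambda$.
**Ensure:** A classifier $\hat g\in\mathcal G$.

1. If $\Lambda$ is given, let the integer $L_*\ge1$ minimize $\mathbb E[\Lambda\wedge L]/\sqrt L+\sqrt{dL/K}$. Set $\hat L=4L_*$ and go to step 4.
2. Otherwise set $d'=d+3+\ln\log_2(K+2)$ and $\mathcal L=\{2^j:j\ge2,\ 2^jd'\le K\}$. Set $v(L)=C_1p\sqrt{d'L/K}$.
3. Let $\hat L$ be the smallest $L\in\mathcal L$ such that $\sup_{g}|\hat\Gamma_L(g)-\hat\Gamma_{L'}(g)|\le2v(L')$ for all $L'\in\mathcal L$ with $L'\ge L$.
4. Return a maximizer of $\hat\Gamma_{\hat L}$. If $\hat L$ is undefined or exceeds $n$, return any member of $\mathcal G$.

---

## 5 THEORETICAL ANALYSIS

With the infimum taken over integers, define

$$\rho=\min\left\{1,\ \inf_{L\ge1}\left(\frac{\mathbb E[\Lambda\wedge L]}{\sqrt L}+\sqrt{\frac{dL}K}\right)\right\}.\tag{7}$$

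**Theorem 3 (main result).** *For every law of $\Lambda$, every class $\mathcal G$ of VC dimension $d\ge2$, and all $n\ge1$, $\pi_+\in(0,1/2]$ and $\kappa\in(0,1]$,*

$$\frac{\rho}{3584}\le\mathfrak M\le C\rho.$$

*Algorithm 1, given $\Lambda$, attains the upper bound. The lower bound holds even for stationary recorders that never write a record early, never lose one, and write at most one per time step.*

Letting $n\to\infty$ in Eq. (7), with everything else fixed, gives the learnability criterion.

**Corollary 1.** *$\mathfrak M\to0$ if and only if $\inf_{L\ge1}\mathbb E[\Lambda\wedge L]/\sqrt L=0$.*

Since $(\Lambda\wedge L)/\sqrt L\le\sqrt\Lambda$, dominated convergence shows that $\mathbb E\sqrt\Lambda<\infty$ is sufficient.

The recorder behind Theorem 3 looks ahead in the stream. Call a recorder *causal* if what it writes at time $v$ depends only on the stream up to $v$ and on independent randomness. For rare events, this restriction does not help the learner.

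**Theorem 4.** *If $np^2\le1/24$, the minimax excess risk over causal, stationary, $\Lambda$-admissible recorders is at least $\rho/7168$.*

Every value of $K$ occurs in this regime. Thus causality cannot improve the order of any guarantee stated in terms of $K$, $d$ and $\Lambda$.

**Theorem 5.** *Run Algorithm 1 without $\Lambda$. If the recorder is $\Lambda$-admissible and an integer $L\ge1$ satisfies $\mathbb E[\Lambda\wedge L]\le L\sqrt{d'/K}$, then with probability at least $0.9$ the excess risk is at most $C\sqrt{d'L/K}$.*

Theorem 3 is proved in supplementary materials B and C. Theorems 4 and 5 are proved in supplementary material D.

## 6 APPLICATION TO SPECIFIC LAG DISTRIBUTIONS

Let $N=K/d\ge1$. A *power tail* with scale $D\in\mathbb N$ and exponent $\alpha>0$ means that $P(\Lambda\ge u)=1\wedge(D/u)^\alpha$ for integers $u\ge1$.

Table 1: Order of the minimax excess risk, capped at 1. Constants may depend on $\alpha$.

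| Lag distribution | $\mathfrak M$ |
|---|---|
| No lag | $N^{-1/2}$ |
| $\Lambda=D$, or power tail with $\alpha>1$ | $\sqrt D\,N^{-1/4}$ |
| Power tail with $\alpha=1$ | $\sqrt{D\ln(eN)}\,N^{-1/4}$ |
| Power tail with $1/2<\alpha<1$ | $\sqrt D\,N^{-1/2+1/(4\alpha)}$ |
| Power tail with $\alpha\le1/2$ | $1$ |
| $P(\Lambda\ge u)=\phi/\sqrt u$ | $\phi+N^{-1/2}$ |
| $\Lambda=\infty$ with probability $\phi$, otherwise $0$ | $\phi+N^{-1/2}$ |

**Derivation:** Use $\mathbb E[\Lambda\wedge L]=\sum_{u=1}^LP(\Lambda\ge u)$. For power tails and for $\Lambda=D$, the first term in Eq. (7) is at least 1 when $L\le D$. When $L=D\lambda\ge D$, the truncated mean has order $D$, $D\ln(e\lambda)$ and $D\lambda^{1-\alpha}$ in rows two, three and four. The two terms balance at $\lambda=\sqrt N$, $\sqrt N\ln(eN)$ and $N^{1/(2\alpha)}$, respectively. In row five the truncated mean is at least $\sqrt L$. In the other rows, $L=1$ is optimal up to a constant.

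**Interpretation:** Theorem 5 applies at a constant multiple of each balancing scale. A single learner therefore attains the first four rows, with $d'$ in place of $d$, without knowing $D$ or $\alpha$. The last two rows show that delaying a fraction $\phi$ of the records with a square-root tail is as harmful as deleting that fraction adversarially.

These losses come from the dependence of the lags on the data. If the displacements $\tau_t-t$ are i.i.d. and independent of the stream, then $\operatorname{Cov}(g(x_0),z_u)=P(\tau_0=u\mid r_0=1)\,\Gamma(g)$. The best classifier is then identifiable however heavy the tail is.

## 7 CONCLUSIONS

The value of a mistimed log is determined by the truncated means of its lags. Eq. (7) gives the optimal error for every lag distribution and every VC class, and places the boundary of learnability at square-root tails.

The results concern worst-case statistical error for i.i.d. streams. We have not studied serially dependent data or the computational cost of maximizing Eq. (5), and we report no experiments. The lower bound for causal recorders is proved only for rare events.

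# SUPPLEMENTARY MATERIALS

## A TABLE OF NOTATIONS

| Notation | Definition |
|---|---|
| $r_t$, $\tau_t$, $z_v$ | Record indicator, recorded time, observed count |
| $p$, $K$ | $P(r_t=1)$ and $pn$ |
| $\Lambda$, $A(L)$ | Dominating lag, realized sum of truncated lags |
| $\Gamma$, $\hat\Gamma_L$ | Covariance in Eq. (3), estimator in Eq. (5) |
| $\mathfrak M$, $\rho$ | Minimax excess risk, rate in Eq. (7) |
| $s_t$, $s_t'$, $\varepsilon$ | True sign, decoy sign and signal strength in the lower bound |
| $H$, $U_t$, $\ell_i$ | Number of lanes, number of lanes that are on, length bound for lane $i$ |

## B PROOF OF THE UPPER BOUND

Besides symmetrization and the bounded differences inequality, we use three standard facts.

* **(F1)** For independent $x_t$, not necessarily identically distributed, and fixed weights $w$,
$$\Big\|\sup_{g\in\mathcal G}\Big|\sum_tw_t\big(g(x_t)-\mathbb Eg(x_t)\big)\Big|\Big\|_q\le C|w|_2\sqrt{d+q}.$$
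The expectation is bounded by Dudley's integral and the uniform entropy bound for VC classes, applied to the measure proportional to $\sum_tw_t^2\delta_{x_t}$ (van der Vaart & Wellner, 1996, Sections 2.2 and 2.6). Bounded differences give the higher moments.
* **(F2)** For Rademacher signs $\xi_b$, a bounded set of vectors $\theta$, and 1-Lipschitz functions $\varphi_b$ vanishing at 0, we have $\mathbb E\sup_\theta|\sum_b\xi_b\varphi_b(\theta_b)|\le2\mathbb E\sup_\theta|\sum_b\xi_b\theta_b|$ (Ledoux & Talagrand, 1991, Theorem 4.12).
* **(F3)** A nonnegative, convex, 1-Lipschitz function $F$ of independent $[0,1]$-valued variables satisfies $\|F\|_q\le\mathbb EF+C\sqrt q$ (Boucheron et al., 2013, Theorem 6.10).

### B.1 PROOF OF THEOREM 2

Let $a_b=\sum_{t\in I_b}h_tr_t$. The statistic without lags is $T^\circ(g)=\sum_ba_b\sin S_b(g)$.

**Lemma 1.** *We have $\mathbb ET^\circ(g)=B\,J(\mu(g))\,\Gamma(g)$. Moreover, $J\ge1/4$ and $|J'|\le1/2$ on $[0,1]$.*

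*Proof.* Since the weights sum to zero, $a_b=\sum_{t\in I_b}h_t(r_t-p)$. Write $S_b=S'+h_tg(x_t)$, where $S'$ is independent of $(x_t,r_t)$. Then

$$\sin S_b=\sin S'+g(x_t)\big[\sin(S'+h_t)-\sin S'\big].$$

Multiplying by $h_t(r_t-p)$, taking expectations and summing over $t$ proves the identity.

Put $X_{t,\theta}=\theta h_t+\sum_{j\ne t}h_je_j$. Then

$$J(\mu)=\sum_th_t^2\int_0^1\mathbb E\cos X_{t,\theta}\,d\theta.$$

The variable $X_{t,\theta}$ has mean $(\theta-\mu)h_t$ and variance at most $1/8$. Its second moment is therefore at most $3/8$. Hence $\mathbb E\cos X_{t,\theta}\ge13/16$, and $J\ge1/4$.

The derivative of $\mathbb E\cos X_{t,\theta}$ in $\mu$ is the sum over $j\ne t$ of the expected change in the cosine when $e_j$ goes from 0 to 1. By the mean value theorem, this change differs from $-h_j\sin X_{t,\theta}$ by at most $h_j^2$. The derivative is thus at most $|\sum_{j\ne t}h_j|+1/2=|h_t|+1/2\le1$ in absolute value. This gives $|J'|\le1/2$. $\square$

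**Lemma 2.** *For every realization, $\sup_g|T(g)-T^\circ(g)|\le2\pi L^{-3/2}A(L)$.*

*Proof.* Set $\psi_g(t)=h_t\sin S_b(g)$ for $t\in I_b$, $1\le b\le B$. Set $\psi_g=0$ at all other times, including $\infty$. Then

$$T(g)-T^\circ(g)=\sum_{\text{relevant }t}\big[\psi_g(\tau_t)-\psi_g(t)\big].$$

We have $|\psi_g|\le L^{-1/2}$. Because $h$ vanishes at multiples of $L$, the function $\psi_g$ is $2\pi L^{-3/2}$-Lipschitz on all of $\mathbb Z$. Each summand is therefore at most $2\pi L^{-3/2}(|\tau_t-t|\wedge L)$ in absolute value. $\square$

**Lemma 3.** *Under the conditions of Theorem 2, $\big\|\sup_g|T^\circ(g)-\mathbb ET^\circ(g)|\big\|_q\le C\sqrt{(d+q)pB}$.*

*Proof.* We have $\mathbb Ea_b^2\le p/2$ and $\mathbb Ea_b^4\le3(p/2)^2+p\sum_{t\in I_b}h_t^4\le p$. Also $pB\ge K/(2L)\ge(d+q)/2$. Both $|a|_2$ and $|a|_4$ are convex and 1-Lipschitz in $r$, so (F3) gives

$$\big\||a|_2\big\|_q\le C\sqrt{pB},\qquad\big\||a|_4^2\big\|_q\le C(\sqrt{pB}+q)\le C\sqrt{(d+q)pB}.\tag{8}$$

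By symmetrization over the independent blocks, it suffices to bound $\|Z\|_q$, where $Z=\sup_g|\sum_b\xi_ba_b\sin S_b(g)|$. Bounded differences in the signs, conditionally on the data, give

$$\|Z-\mathbb E_\xi Z\|_q\le C\sqrt q\,\big\||a|_2\big\|_q.$$

Apply (F2) with $\varphi_b(\theta)=a_b\sin(\theta/a_b)$, omitting blocks with $a_b=0$. This gives

$$\mathbb E_\xi Z\le2\,\mathbb E_\xi\sup_g\Big|\sum_b\xi_ba_bS_b(g)\Big|.$$

Let $\gamma(g)=\mathbb E[g(x_t)\mid r_t=1]-\mathbb E[g(x_t)\mid r_t=0]$, which lies in $[-1,1]$. Since the weights sum to zero,

$$S_b(g)=\gamma(g)a_b+\sum_{t\in I_b}h_t\big(g(x_t)-\mathbb E[g(x_t)\mid r_t]\big).$$

The first part contributes at most $2\mathbb E_\xi|\sum_b\xi_ba_b^2|\le2|a|_4^2$. For the second part, condition on $(r,\xi)$ and apply (F1) with weights $\xi_ba_bh_t$. Its contribution has $L^q$ norm at most $C\sqrt{d+q}\,\||a|_2\|_q$. Eq. (8) completes the proof. $\square$

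To prove Theorem 2, use Lemma 1 to write

$$\hat\Gamma_L-\Gamma=\frac{T-T^\circ}{BJ(\hat\mu)}+\frac{T^\circ-\mathbb ET^\circ}{BJ(\hat\mu)}+\Gamma\,\frac{J(\mu)-J(\hat\mu)}{J(\hat\mu)}.$$

Since $B\ge n/(2L)$, Lemma 2 bounds the first term by $16\pi A(L)/(n\sqrt L)$, and $16\pi<51$. Since $|\Gamma|\le p$, the other two terms together are at most

$$\mathcal E_L:=\frac4B\sup_g|T^\circ-\mathbb ET^\circ|+2p\sup_g|\hat\mu-\mu|.$$

Lemma 3 and (F1) give the stated bound on $\|\mathcal E_L\|_q$. $\square$

### B.2 THE UPPER BOUND IN THEOREM 3

By Eq. (3) and $\pi_+\le1/2$, a maximizer $\hat g$ of $\hat\Gamma_L$ satisfies

$$\mathcal R(\hat g)-\inf_{\mathcal G}\mathcal R\le\frac2p\sup_g|\hat\Gamma_L(g)-\Gamma(g)|.\tag{9}$$

If $dL_*/K\ge1/16$, then $\rho\ge1/4$ and the bound is trivial. Otherwise Theorem 2 applies with $q=2$ and $L=4L_*$. Combine it with Eqs. (6) and (9) and the inequality $\mathbb E[\Lambda\wedge4L_*]\le4\mathbb E[\Lambda\wedge L_*]$. Since the excess risk never exceeds 1, its expectation is at most $C\rho$. $\square$

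## C PROOF OF THE LOWER BOUND

In the hard instances, each feature carries a sign that slightly raises or lowers the chance of a record. We construct decoy signs that reveal little about the true signs. We then route the difference between the two sequences along a graph whose edge lengths fit the budget $\Lambda$. Finally, we move records along this graph so that they have exactly the law generated by the decoy signs.

### C.1 THE HARD DISTRIBUTIONS

Let $m=\lfloor d/2\rfloor\ge d/3$. Index $2m$ shattered points by $(j,e)\in\{1,\dots,m\}\times\{\pm1\}$, and let $x$ be uniform on them. For $\sigma\in\{\pm1\}^m$ and $0<\varepsilon\le1/8$, define

$$s(j,e)=\sigma_je,\qquad P(y\text{ is positive}\mid x)=\pi_+(1+\varepsilon s(x)).$$

The signs $s_t=s(x_t)$ are i.i.d. and uniform. Given the features, the $r_t$ are independent Bernoulli$(p(1+\varepsilon s_t))$ variables.

We have $P_+(x)-P_-(x)=\varepsilon s(x)/(2m(1-\pi_+))$. The optimal classifier is therefore $\mathbf 1\{s=1\}$, which $\mathcal G$ realizes on these points. If $g$ differs from it on a fraction $\operatorname{err}_\sigma(g)$ of the points, then

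$$\mathcal R(g)-\inf_{\mathcal G}\mathcal R\ge\frac\varepsilon2\operatorname{err}_\sigma(g).\tag{10}$$

### C.2 MOVING RECORDS ALONG A GRAPH

**Lemma 4.** *Let $s$ and $s'$ be sign vectors on a finite set of times. Consider a directed multigraph on these times, with all edges pointing forward, such that for every $v$,*

$$\operatorname{out}(v)-\operatorname{in}(v)=\frac{s_v-s_v'}2,\qquad\operatorname{out}(v)+\operatorname{in}(v)\le\frac1{8\varepsilon}.\tag{11}$$

*Place records independently with probabilities $p(1+\varepsilon s_v)$. There is a randomized rule that moves each record along at most one edge, after which the counts are independent Bernoulli$(p(1+\varepsilon s_v'))$ variables. Each edge is used with probability $2p\varepsilon$.*

*Proof.* **Ordering the edges.** If any edges remain, take a maximal directed path. Its first vertex has no incoming edge, so its sign is $+1$ by Eq. (11). Likewise its last vertex has sign $-1$. Some edge $(t,v)$ on the path therefore has $s_t=+1$ and $s_v=-1$. Exchange these two signs and delete the edge. This preserves Eq. (11). Repeating the step uses each edge once and ends at $s'$. The order does not depend on the records.

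**One exchange.** Give each record an independent uniform mark in $[0,1]$. We maintain the following invariant: the occupancies are independent, with the probabilities given by the current signs, and the marks are independent and uniform.

Let $p_\pm=p(1\pm\varepsilon)$, $\chi=p_+(1-p_-)$ and $\eta=2p\varepsilon/\chi$. Then $\eta\le4\varepsilon\le1/2$ and $p_-(1-p_+)=(1-\eta)\chi$. At the exchange on $(t,v)$, do nothing if both times or neither time is occupied. Otherwise let $\theta$ be the mark of the single record.

* If it is at $t$ and $\theta\le1-\eta$, it stays, with new mark $\theta/(1-\eta)$.
* If it is at $t$ and $\theta>1-\eta$, it moves to $v$, with new mark $\theta-(1-\eta)$.
* If it is at $v$, it stays, with new mark $\eta+(1-\eta)\theta$.

Before the step, the mark of a lone record has constant density $\chi$ at $t$ and $(1-\eta)\chi$ at $v$. After the step, the densities are $(1-\eta)\chi$ at $t$ and $\chi$ at $v$. The probabilities of zero records and of two records are symmetric in the two times, and no other time is involved. The invariant is therefore preserved. The edge is used with probability $\chi\eta=2p\varepsilon$.

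**No record moves twice.** Just after a move, the record's mark is at most $\eta$. Each later exchange at its new location raises the mark by at most $\eta$. Counting the arrival, there are at most $1/(8\varepsilon)$ such exchanges. The mark thus stays at most $\eta/(8\varepsilon)\le1/2\le1-\eta$, which rules out another move. $\square$

### C.3 DECOY SIGNS

Fix an integer $H\ge0$. Let $\omega(j)=\min(j+1,H+1-j)$ for $-1\le j\le H+1$. We define a process $U_t\in\{0,\dots,H\}$ using independent uniform variables $\upsilon_t\in[0,1]$. Set $s_t'=-s_t$ if

$$\upsilon_t<\frac12\min\Big\{1,\frac{\omega(U_{t-1}+s_t)^2}{\omega(U_{t-1})^2}\Big\},$$

and set $s_t'=s_t$ otherwise. Then put $U_t=U_{t-1}+(s_t-s_t')/2$. This is a lazy Metropolis chain with stationary law proportional to $\omega^2$. It is a discrete counterpart of the pursuit of a Brownian path within a tube (Lifshits & Setterqvist, 2015).

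We also keep $H$ *lanes*, numbered $1,\dots,H$, of which $U_t$ are on. When $U$ increases, switch on the lowest-numbered lane that is off. When $U$ decreases, switch off the lowest-numbered lane that is on.

Any $H$ consecutive steps with $s_t=-1$ and $\upsilon_t<1/8$ switch all lanes off, whatever the initial state. Almost surely, such runs occur infinitely often in both directions. The whole process is therefore defined on $\mathbb Z$ as a stationary function of the present and past values of $(x_t,\upsilon_t)$. Let $\mathcal F_t$ be the $\sigma$-field of these values, and let $\beta_t=\mathbb E[s_t'\mid\mathcal F_{t-1},x_t]$.

**Lemma 5.** *(a) $\mathbb E\beta_t^2\le48/(H+1)^2$. (b) For $1\le i\le H$, the probability that a lane numbered at least $i$ switches at time $t$ is at most $5/i$.*

*Proof.* (a) Neighboring values of $\omega$ differ by at most 1, so

$$|\beta_t|=1-\min\Big\{1,\frac{\omega(U_{t-1}+s_t)^2}{\omega(U_{t-1})^2}\Big\}\le\frac2{\omega(U_{t-1})}.$$

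Hence $\mathbb E\beta_t^2\le4(H+1)/\sum_{j=0}^H\omega(j)^2$. The denominator is at least $\int_0^{H+1}\min(y,H+1-y)^2\,dy=(H+1)^3/12$.

(b) Let $X_t$ count the lanes numbered below $i$ that are on, and let $\Delta_t=U_t-U_{t-1}$. By the switching rule, $X_t$ is $X_{t-1}+\Delta_t$ clipped to $[0,i-1]$. Clipping occurs exactly when a lane numbered at least $i$ switches. Let $O_t$ be the indicator of this event. For $f(x)=(x-\frac{i-1}2)^2$, we have

$$f(X_{t-1}+\Delta_t)-f(X_t)=i\,O_t.$$

Stationarity gives $\mathbb Ef(X_t)=\mathbb Ef(X_{t-1})$. Also $\mathbb E[\Delta_t\mid\mathcal F_{t-1}]=-\frac12\mathbb E[\beta_t\mid\mathcal F_{t-1}]$. Therefore

$$i\,\mathbb EO_t=\mathbb E\big[(2X_{t-1}-i+1)\Delta_t+\Delta_t^2\big]\le\frac{i-1}2\,\mathbb E|\beta_t|+1\le5,$$

where the last step uses (a). $\square$

### C.4 FITTING THE LAG BUDGET

**Lemma 6.** *Suppose that*

$$\mathbb E[\Lambda\wedge i^2]\ge224\,\varepsilon i\qquad\text{for }1\le i\le2H.\tag{12}$$

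*Then there is a stationary $\Lambda$-admissible recorder with $t\le\tau_t<\infty$ such that, given $(x_t,\upsilon_t)_{t\in\mathbb Z}$, the counts $z_v$ are independent Bernoulli$(p(1+\varepsilon s_v'))$ variables.*

*Proof.* If $H=0$, then $s'=s$ and no record needs to move. Assume that $H\ge1$, and define

$$M(u)=\frac{P(\Lambda>u)}{112\varepsilon},\qquad W(k)=\frac{\mathbb E[\Lambda;\ \Lambda\le k]}{112\varepsilon}.$$

Eq. (12) becomes

$$W(i^2)+i^2M(i^2)\ge2i\qquad(1\le i\le2H).\tag{13}$$

The case $i=1$ gives $M(0)\ge2$.

**Step 1: a length for each lane.** We divide the budget among the lanes, in the spirit of $K$-divisibility in interpolation theory (Brudnyi & Krugljak, 1991). For $y>0$, let $k(y)=\min\{k\ge1:W(k)\ge y\}$, with $\min\emptyset=\infty$. Draw an independent $\zeta$ uniformly from $(0,1)$, and set

$$\ell_i=\min\{i^2,\ k(i-\zeta)\},\qquad1\le i\le2H.$$

These lengths are nondecreasing in $i$. Indices above $H$ are used only in the estimates. We claim that

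$$\mathbb E\sum_{i=1}^{2H}\frac{\mathbf 1\{\ell_i>u\}}{\ell_i}\le3M(u)\quad\text{for all }u\ge0,\qquad\qquad\sum_{i=1}^H\frac1{\ell_i}\le3M(0)\quad\text{for all }\zeta.\tag{14}$$

For finite $k$, the set $\{y>0:k(y)=k\}$ has length $W(k)-W(k-1)=kP(\Lambda=k)/(112\varepsilon)$. Hence

$$\int_0^\infty\frac{\mathbf 1\{k(y)>u\}}{k(y)}\,dy\le M(u).\tag{15}$$

Since $i-\zeta$ is uniform on $(i-1,i)$, the indices with $k(i-\zeta)\le i^2$ contribute at most $M(u)$ to the expectation in Eq. (14).

Any other contributing index has $\ell_i=i^2>u$ and $W(i^2)<i$. Eq. (13) then gives $M(u)\ge M(i^2)\ge1/i$. Because $\sum_{i\ge j}i^{-2}\le2/j$, these indices contribute at most $2M(u)$. This proves the first claim.

For the second claim, monotonicity of $k(\cdot)$ and Eq. (15) give $\sum_i1/k(i-\zeta)\le1+M(0)$. Adding $\sum_ii^{-2}\le2$ gives $\sum_i1/\ell_i\le3+M(0)\le3M(0)$.

**Step 2: a timetable for each lane.** Let $\tilde\ell_i$ be the largest power of two not exceeding $\ell_i$. For $i=1,\dots,H$ in order, choose a residue class $E_i$ modulo $\tilde\ell_i$ as follows. The number of earlier classes containing a given time is $\tilde\ell_i$-periodic. Choose a class on which this number is smallest, and hence at most its average $\sum_{j<i}1/\tilde\ell_j$.

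By Eq. (14), every time then lies in at most $1+6M(0)$ classes. Shift all the classes by one independent uniform residue modulo $\tilde\ell_H$. The timetable is now stationary, and $P(0\in E_i\mid\zeta)\le2/\ell_i$.

**Step 3: the graph.** Suppose that lane $i$ is switched on at time $t$ and next switched off at time $t'$. Cut $[t,t']$ at its interior points that lie in $E_i$, and make each piece a forward edge. These edges have length at most $\ell_i$.

A cut point receives one incoming and one outgoing edge. Therefore

$$\operatorname{out}(v)-\operatorname{in}(v)=U_v-U_{v-1}=(s_v-s_v')/2.$$

At most one lane switches at each time, so every degree is at most

$$2(1+6M(0))+1\le14M(0)\le\frac1{8\varepsilon}.$$

Thus Eq. (11) holds.

When $U_t=0$, no edge crosses the gap between $t$ and $t+1$. These gaps divide $\mathbb Z$ into finite intervals. The graph is built from the features and auxiliary randomness alone, so given these, the $r_t$ are still independent with the required probabilities. Apply Lemma 4 to each interval, ordering its edges by a translation-invariant rule. This defines a stationary recorder whose counts have the stated law.

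**Step 4: the lags.** Fix $u\ge0$ and condition on $\zeta$. If no lane has $\ell_i>u$, then no edge is longer than $u$. Otherwise let $j\le H$ be the first such lane.

An edge of length above $u$ that starts at time 0 belongs to a lane $i\ge j$. Either $0\in E_i$, or that lane switches at time 0. The lane process is independent of $\zeta$, so by Lemma 5(b) the expected number of such edges is at most

$$\sum_{i=j}^H\frac2{\ell_i}+\frac5j\le12\sum_{i=j}^{2H}\frac1{\ell_i}.$$

Here we used $\sum_{i=j}^{2j}1/\ell_i\ge\sum_{i=j}^{2j}i^{-2}\ge1/(2j)$. Averaging over $\zeta$ and using Eq. (14) bounds the expected number by $36M(u)$.

Each edge is used with probability $2p\varepsilon$, and no record moves twice. Hence

$$P(r_0=1,\ \tau_0>u)\le72\,p\varepsilon M(u)\le p\,P(\Lambda>u).$$

The recorder is stationary, so it is $\Lambda$-admissible. $\square$

### C.5 THE LOWER BOUND IN THEOREM 3

Set

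$$\varepsilon=\rho/448,\qquad H=\big\lfloor48\,\varepsilon\sqrt{K/d}\big\rfloor.$$

For $1\le i\le2H$, we have $\sqrt{di^2/K}\le96\varepsilon\le\rho/2$. Taking $L=i^2$ in Eq. (7) then gives $\mathbb E[\Lambda\wedge i^2]/i\ge\rho/2=224\varepsilon$. So Eq. (12) holds. For each $\sigma$, use the recorder of Lemma 6, and let $P_\sigma$ be the law of the observations.

Let $Q$ be the law under which the $x_t$ are uniform, the $z_t$ are Bernoulli$(p)$, and all are independent. It does not depend on $\sigma$.

By Lemma 6, $P_\sigma$ can also be generated by drawing each $z_t$ from Bernoulli$(p(1+\varepsilon s_t'))$ with a fresh coin. In this description, $x_t$ is independent of the earlier observations. Given $x_t$ and the earlier observations, $z_t$ has mean $p(1+\varepsilon\bar\beta_t)$, where $\bar\beta_t$ is the corresponding conditional expectation of $\beta_t$.

We have $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(p))\le(a-p)^2/(p(1-p))$. The chain rule, Jensen's inequality and Lemma 5(a) therefore give

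$$\mathrm{KL}(P_\sigma\|Q)\le2K\varepsilon^2\cdot\frac{48}{(H+1)^2}\le\frac d{24}\le\frac m8.\tag{16}$$

Now draw $\sigma$ uniformly. For any learner, put

$$Y=m\big(1-2\operatorname{err}_\sigma(\hat g)\big)=\sum_{j=1}^m\sigma_j\big(\hat g(j,+1)-\hat g(j,-1)\big).$$

If the data are drawn from $Q$, then $\hat g$ is independent of $\sigma$, so $\ln\mathbb E_Qe^{Y/2}\le m/8$. If the data are drawn from $P_\sigma$, the variational inequality for relative entropy and Eq. (16) give

$$\tfrac12\mathbb EY\le\frac m8+\ln\mathbb E_Qe^{Y/2}\le\frac m4.$$

Hence $\mathbb E\operatorname{err}_\sigma(\hat g)\ge1/4$. By Eq. (10), $\mathfrak M\ge\varepsilon/8=\rho/3584$. $\square$

## D PROOFS OF THE REMAINING THEOREMS

### D.1 PROOF OF THEOREM 1

Use the distribution of C.1 with a single pair of points and $\varepsilon=1/(16w)$. Its optimal risk is $\frac12-\frac{\varepsilon}{4(1-\pi_+)}\le\frac12-\frac1{64w}$.

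Take $s_t'=s_{t-w}$. Let $U_t$ count the positive signs among $s_{t-w+1},\dots,s_t$, and draw $U_t$ parallel edges from $t$ to $t+1$. Then $U_t-U_{t-1}=(s_t-s_t')/2$, and every degree is at most $2w=1/(8\varepsilon)$. The zeros of $U$ divide the graph into finite pieces.

Lemma 4 gives a stationary recorder with lags in $\{0,1\}$. Given the features, its counts $z_v$ are independent Bernoulli$(p(1+\varepsilon s_{v-w}))$ variables. Thus $x_t$ is independent of $(z_v)_{v\ne t+w}$. $\square$

### D.2 PROOF OF THEOREM 4

Keep $\varepsilon$, $H$ and the graph from supplementary material C, but replace Lemma 4 with a simpler rule. A record originating at $t$ takes each outgoing edge with probability $2\varepsilon/(1+\varepsilon s_t)$, and otherwise stays at $t$. By Eq. (11), these probabilities sum to at most 1. The record is written at the end of its chosen edge.

Each edge is again used with probability $2p\varepsilon$, so Step 4 of Lemma 6 proves admissibility. The rule is causal. The lanes in which an edge starts at $t$ are known at time $t$, and an edge in lane $i$ ends at the first later time that lies in $E_i$ or at which the lane switches off.

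Condition on the features and the auxiliary variables that define the graph. Only $n+H\le2n$ origins can affect the observed counts: the times in $[1,n]$, and at most one earlier time per lane. At these origins, replace $r_t$ with a Poisson number of records of the same mean, routed independently. The total variation distance between Bernoulli$(a)$ and Poisson$(a)$ is at most $a^2$. The law of the observations therefore changes by at most $2np^2(1+\varepsilon)^2\le3np^2\le1/8$.

By Poisson splitting, the modified counts $z_1,\dots,z_n$ are independent Poisson variables with means

$$p(1+\varepsilon s_v)-2p\varepsilon\big(\operatorname{out}(v)-\operatorname{in}(v)\big)=p(1+\varepsilon s_v').$$

Since $\mathrm{KL}(\mathrm{Poi}(a)\,\|\,\mathrm{Poi}(p))\le(a-p)^2/p$, the argument of C.5 applies with Poisson counts in $Q$. It gives $\mathbb E\operatorname{err}_\sigma\ge1/4$ for the modified observations. Hence $\mathbb E\operatorname{err}_\sigma\ge1/8$ for the actual observations, and Eq. (10) gives the bound $\varepsilon/16=\rho/7168$. $\square$

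### D.3 PROOF OF THEOREM 5

Let $L_0$ be the power of two in $[4L,8L)$. If $L_0\notin\mathcal L$, then $d'L/K>1/8$ and the claim is trivial. Assume that $L_0\in\mathcal L$.

Both $\mathbb E[\Lambda\wedge L']/L'$ and $A(L')/L'$ are nonincreasing in $L'$. By Eq. (6) and Markov's inequality at $L_0$, with probability at least $0.95$,

$$A(L')\le40KL'\sqrt{d'/K}\qquad\text{for all }L'\ge L_0.$$

Apply Theorem 2 with $q=d'-d$. Markov's inequality for $q$-th moments and a union bound show that

$$\mathcal E_{L'}\le eCp\sqrt{d'L'/K}\qquad\text{for all }L'\in\mathcal L,$$

except with probability at most $|\mathcal L|e^{-q}\le e^{-3}<0.05$.

Take $C_1=2040+eC$, with $C$ from Theorem 2. When both events hold, $\sup_g|\hat\Gamma_{L'}-\Gamma|\le v(L')$ for every $L'\in\mathcal L$ with $L'\ge L_0$. Thus $L_0$ passes the test in step 3, and $\hat L\le L_0$. Comparing $\hat L$ with $L_0$ gives

$$\sup_g|\hat\Gamma_{\hat L}-\Gamma|\le3v(L_0).$$

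Eq. (9) completes the proof. $\square$
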